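# On the Limits of Transaction Truncation in Differentially Private Frequent Itemset Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeng, Naughton and Cai mine frequent itemsets privately by truncating each transaction to $\ell$ items and adding geometric noise. For $k$-itemsets their noise grows like $\binom{\ell}{k}/\epsilon$, and they leave open whether more sophisticated truncation can do better. We show that, in the worst case over a large alphabet, it essentially cannot.

We consider every algorithm that, in each of $r$ adaptive rounds, applies an arbitrary randomized transformation to each transaction, sums the results, and adds geometric or Laplace noise within a total $L_1$ privacy budget $\epsilon\le1$. Suppose the alphabet size $n$ exceeds a certain quasi-polynomial in $r$, $\ell$, $\binom{\ell}{k}$ and $1/\epsilon$. Then any such algorithm that is correct with constant probability needs a support threshold of $\Omega(\binom{\ell}{k}/\epsilon)$, whatever its running time. For constant accuracy parameters, one round matches this up to a factor $O(k\log n)$. The obstacle is not privacy itself: a different $\epsilon$-differentially private algorithm solves the planted problem behind our bound at support $O(k\log n/\epsilon)$.

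## 1. INTRODUCTION

One transaction with $\ell$ items contributes to the support of $T=\binom{\ell}{k}$ itemsets of size $k$. A private mining algorithm has to hide all of these contributions at once.

Zeng, Naughton and Cai [17] approach this problem with three tools: a local transformation that shortens each transaction, geometric noise calibrated to $L_1$ sensitivity, and composition over rounds. Their noise for $k$-itemsets can be proportional to $T/\epsilon$. They prove that two natural improvements, computing the exact sensitivity and truncating optimally, are NP-hard. They name better truncation as their first direction for future work.

We ask how far these three tools can go. We allow unlimited computation and replace truncation by any randomized encoding of a transaction, chosen in view of all earlier answers. An algorithm may split transactions, weight them, hash them or sketch them, and it may decode the noisy sums in any way.

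Our main result is that the factor $T$ remains. For $\epsilon\le1$, an $r$-round algorithm of this kind needs a threshold of $\Omega(T/\epsilon)$ once $\ln n\ge C\ln^2(2r\ell T/\epsilon)$, where $C$ is an absolute constant. For example, take itemsets of all sizes, a suitable $n=2^{\Theta(\ell^2)}$, and constant privacy and accuracy parameters. The best threshold is then $2^\ell$ up to factors polynomial in $\ell$, even with $2^\ell$ rounds.

The earlier lower bounds that we know for noisy aggregation also hold for Gaussian noise. That noise attains a threshold of about $\sqrt T$ under approximate privacy, so those arguments cannot reach $T$. Our proof rests on a property of the $L_1$ budget: a rare feature of a transaction is strongly associated with essentially at most one of its $T$ itemsets. We show that everything else the algorithm measures reveals almost nothing about which itemsets are frequent.

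Section 2 defines the model and Section 3 states the bound. Sections 4 and 5 develop its proof. Section 6 solves the hard instances outside the model, Section 7 covers related work, and Section 8 concludes. The remaining proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Frequent Itemsets and Utility

A database consists of $m$ transactions, each a subset of an alphabet of $n$ items. The *support* of an itemset is the number of transactions that contain it. Throughout, $1\le k\le\ell$, $T=\binom{\ell}{k}$, $0<\epsilon\le1$, and the threshold is $\lambda\ge1$.

An algorithm is $\epsilon$-*differentially private* if adding or removing one transaction changes the probability of every event by a factor of at most $e^\epsilon$ [6]. We use the utility notion of [17].

**DEFINITION 1.** *(Usefulness): Let $\delta,\eta\in(0,1)$. An algorithm is $(\delta,\eta)$-useful for $k$-itemsets if the following holds with probability at least $1-\eta$ on every database whose transactions have at most $\ell$ items. It outputs every $k$-itemset of support above $(1+\delta)\lambda$, and none of support below $(1-\delta)\lambda$.*

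### 2.2 Transform-and-Perturb Algorithms

**DEFINITION 2.** *(Transform-and-perturb algorithm): An algorithm with $r\ge1$ rounds and budget $\epsilon$ may know $m$ and toss its own coins. It accesses the database as follows.*

1. *It receives an $r$-bit hint $Y_0$, which is an arbitrary randomized function of the multiset of transactions.*
2. *Each transaction $x_i$ gets an independent hidden seed $\omega_i$ from a fixed finite distribution. The record $z_i=(x_i,\omega_i)$ is kept for all rounds.*
3. *In round $t$, the algorithm uses $Y_{<t}$ to choose finitely many queries. Query $j$ consists of a function $\phi_j$ on records and a rate $\epsilon_j>0$, and its answer is $y_j=\sum_i\phi_j(z_i)+\zeta_j$. We write $Y_t$ for the answers of round $t$ and $Z_t$ for their noises.*

*The noises are independent, with density proportional to $e^{-\epsilon_j|\zeta|}$. This density is either on the integers, with $\phi_j$ integer-valued (geometric noise), or on the reals (Laplace noise). For every record $z$ and every transcript $Y=(Y_0,\dots,Y_r)$, the queries of all rounds together satisfy*
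$$\sum_j\epsilon_j|\phi_j(z)|\le\epsilon. \tag{1}$$

Apart from the hint, such an algorithm is $\epsilon$-differentially private. Condition (1) is implied by calibrating each round to its $L_1$ sensitivity and adding the privacy parameters of the rounds.

The frequent $k$-itemset algorithm of [17] has this form. It uses one round for a histogram of lengths and one round per itemset size, in which $\phi_j$ indicates whether candidate $j$ survives truncation. A few numbers in [17] are obtained by other means, such as the largest itemset size and the hand-tuned truncation lengths. These can be supplied in the hint, after padding $r$ with empty rounds.

We use three standard facts. The *Rademacher average* of $A\subseteq\mathbb R^b$ is $\mathbb E\sup_{a\in A}\frac1b\sum_i\xi_ia_i$, where the $\xi_i$ are independent uniform signs.

- **(F1)** A set of $M$ points in $[-c,c]^b$ has Rademacher average at most $c\sqrt{2\ln M/b}$ [15, Ch. 26].
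- **(F2)** Taking the convex hull preserves the Rademacher average. Applying an $L$-Lipschitz function to each coordinate multiplies it by at most $L$ [15, Ch. 26].
- **(F3)** Relative entropy does not increase under a map. In particular, $P(E)\ln(1/Q(E))\le \mathrm{KL}(P\|Q)+\ln2$ for every event $E$.

Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3. TRADE-OFF BETWEEN THRESHOLD AND TRANSACTION LENGTH

### 3.1 A Lower Bound on the Threshold

**THEOREM 1.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1$ and $\ln n\ge C\ln^2(2r\ell T/\epsilon)$. If an $r$-round transform-and-perturb algorithm with budget $\epsilon$ is $(\delta,\eta)$-useful for $k$-itemsets, then*
$$\lambda\ \ge\ c\,(1-\eta)\,\frac{\binom{\ell}{k}}{\epsilon}.$$

For an upper bound, truncate to $\ell$ items, add geometric noise of rate $\epsilon/T$ to the support of every $k$-itemset, and compare with $\lambda$. By a union bound, this is $(\delta,\eta)$-useful when
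$$\lambda\ge \frac{T}{\epsilon\delta}\ln\frac{2n^k}{\eta}.$$
Rate $\epsilon/2^\ell$ handles all sizes at once. Combining these bounds with Theorem 1, taking $k=\lfloor\ell/2\rfloor$ for part (b), gives the following.

**COROLLARY 1.** *Fix $\epsilon\le1$, $\delta$ and $\eta$, and let $C'$ be a sufficiently large constant. As $\ell$ grows, the smallest threshold of a useful transform-and-perturb algorithm satisfies:*

*(a) For fixed $k$, at most $\ell^k$ rounds and $n=\lceil e^{C'\ln^2\ell}\rceil$, it lies between $\Omega(\ell^k)$ and $O(\ell^k\log^2\ell)$.*

*(b) For itemsets of all sizes, at most $2^\ell$ rounds and $n=\lceil2^{C'\ell^2}\rceil$, it lies between $\Omega(2^\ell/\sqrt\ell)$ and $O(2^\ell\ell^3)$.*

*Here $C'$ and the implied constants may depend on the fixed parameters.*

### 3.2 The Hard Databases

Set
$$\gamma=\frac{\epsilon}{8r\ell T},\qquad D=\Big\lceil\ln\frac1\gamma\Big\rceil,\qquad \alpha=\gamma^2\Big(\frac{\gamma^6}{9}\Big)^{D},$$
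$$q=\Big\lceil\frac{200T^2}{\alpha^2\gamma^8}\Big\rceil,\qquad \beta=\frac{\alpha^2}{T^2q^{k-1}}.$$
Then $\ln(\ell q)=O(D^2)$, so the alphabet in Theorem 1 has at least $\ell q$ items. Arrange $\ell q$ items in $\ell$ columns of size $q$. Every transaction will contain one item from each column.

A *cell* is a $k$-itemset whose items lie in distinct columns. The set $V$ of cells has size $Tq^k$. Let $P$ be the law of a record with a uniform transaction. Let $P_v$ be $P$ conditioned on the transaction containing the cell $v$.

**DEFINITION 3.** *(Planted database): Let $w$ be an integer with $1\le w\le T/\epsilon$. Put $N=\lfloor q^k/(100w)\rfloor$ and $m=Nw$.*

1. *Divide the $m$ positions uniformly at random into $N$ groups of size $w$.*
2. *Give each group an independent uniform cell. The label $v_i$ of position $i$ is the cell of its group, and $\mathbf v=(v_1,\dots,v_m)$.*
3. *Draw the records $z_i\sim P_{v_i}$ independently.*

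*An algorithm succeeds if its output contains at most $|V|/100$ cells and includes the cells of at least half of the groups.*

These choices give
$$\frac{q^k}{200}\le m\le\frac{q^k}{100},\qquad 1\le\frac1\beta\le\gamma^8m,\qquad \ln m=O(D^2/\gamma). \tag{2}$$

**THEOREM 2.** *An $r$-round transform-and-perturb algorithm with budget $\epsilon\le1$ succeeds on the planted database with probability $O(w\epsilon/T)$.*

**Proof of Theorem 1.** Let $w=\lfloor2\lambda\rfloor+1\le3\lambda$. If $w>T/\epsilon$, we are done. Otherwise, run the algorithm on the planted database. Every planted cell has support above $2\lambda$. So with probability at least $1-\eta$, the output includes all planted cells and no cell of support zero. At most $mT\le|V|/100$ cells have positive support, so the algorithm succeeds. Theorem 2 gives $1-\eta=O(\lambda\epsilon/T)$. □

To prove Theorem 2, we fix the algorithm's own coins by averaging. The queries of round $t$ are then determined by $Y_{<t}$.

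## 4. WHERE THE BUDGET GOES

### 4.1 Intuition

Think of a counting query as a bin into which some records fall. There are few bins of large probability, when bins are weighted by their rates, because every record has a bounded budget. A bin of small probability may still hold a noticeable share of some cell, and it then measures that cell directly. However, a typical record in the bin belongs to at most one such cell. Direct measurements therefore give an average cell only about a $1/T$ share of the budget.

We first remove these direct measurements. Section 5 deals with what remains.

### 4.2 Tokens and Ownership

A *token* is a pair $e=(j,s)$, where $j$ is a query and $s\ne0$ is real. A record $z$ *covers* $(j,s)$ if $0<s\le\phi_j(z)$ or $\phi_j(z)\le s<0$. Let $\mu$ be the measure on tokens that equals $\epsilon_j$ times length on the line of query $j$. By (1), each record covers measure at most $\epsilon$.

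Write $P(e)$ and $P_v(e)$ for the probabilities that a record drawn from $P$ or $P_v$ covers $e$.

**DEFINITION 4.** *(Ownership): A token $e$ is common if $P(e)\ge\beta$. A cell $v$ owns $e$ if $e$ is not common and $P_v(e)>\alpha$.*

Since $\int P(e)\,d\mu\le1$, the common tokens have measure at most $1/\beta$. Let $o_t(v)$ be the integral of $P_v(e)$ over the tokens of rounds $1,\dots,t$ that $v$ owns.

**LEMMA 1.** *For every transcript and every $t$, the average of $o_t(v)$ over $v\in V$ is at most $2\epsilon/T$.*

Call the cells in $B_t=\{v:o_t(v)>200\epsilon/T\}$ *targeted*. The sets $B_t$ increase with $t$, and $B_t$ is determined by $Y_{<t}$. Lemma 1 gives $|B_t|\le|V|/100$.

### 4.3 Trimming

For a query $j$ of round $t$, we define a *trimmed* contribution $\psi_j(v,z)$. If $v\in B_t$, it equals $\phi_j(z)$. Otherwise we cut out the tokens that $v$ owns.

More precisely, on the positive half of line $j$ the common tokens form an interval $(0,s_1]$, and the tokens owned by $v$ form an interval $(s_1,s_2]$. Either may be empty. For $\phi_j(z)\ge0$, put
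$$\psi_j(v,z)=\min\{\phi_j(z),s_1\}+\max\{\phi_j(z)-s_2,0\}.$$
Negative values are treated symmetrically.

We have $|\psi_j|\le|\phi_j|$. The endpoints $s_1,s_2$ are zero or values of $\phi_j$, so integer contributions stay integer. If $s>s_1$ and $\psi_j\ge s$, then $\phi_j>s_2$, which has $P_v$-probability at most $\alpha$. Let $K(v,z)$ be the set of tokens of rounds $1,\dots,t$ covered by the trimmed contributions. We obtain
$$\Pr_{z\sim P_v}[e\in K(v,z)]\le\alpha\quad\text{whenever } v\notin B_t\text{ and } e\text{ is not common}. \tag{3}$$

Let $p(Y\mid\mathbf v)$ be the density of the real transcript given the labels. Let $p_0(Y\mid\mathbf v)$ be its density when the hint is replaced by uniform bits and position $i$ contributes $\psi_j(v_i,z_i)$. Expectations below refer to the real experiment unless stated otherwise.

**LEMMA 2.** $\displaystyle\mathbb E\ln\frac{p(Y\mid\mathbf v)}{p_0(Y\mid\mathbf v)}\le 2r+3000\,\frac{m\epsilon}{T}.$

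## 5. WHAT THE REMAINING BUDGET REVEALS

### 5.1 Challenges

Trimmed answers can still carry a constant amount of information about each record. Earlier answers also make the records dependent, so a new answer might reveal labels indirectly. We handle both issues by studying how the likelihood of the entire transcript depends on one label.

### 5.2 The Influence of One Transaction

Fix $t$ and $Y_{<t}$. For a real vector $W$ indexed by the queries of rounds $1,\dots,t$, define
$$F_W(v)=\mathbb E_{z\sim P_v}\exp\Big(\sum_j\epsilon_j\big(|W_j|-|W_j-\psi_j(v,z)|\big)\Big).$$
If $W$ is the vector of answers minus the contributions of all other records, then adding a record with label $v$ multiplies the likelihood by $F_W(v)$. By (1), $|\ln F_W(v)|\le1$.

Given a *center* $W^0$, let
$$\mathcal F=\Big\{F_W:\sum_j\epsilon_j|W_j-W_j^0|\le2m\Big\},\qquad \mathcal G=\{\ln F:F\in\operatorname{conv}\mathcal F\}.$$
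Put $b=\lceil\gamma m\rceil$. Although $W$ can encode a whole database, the class $\mathcal G$ cannot fit even $b$ random signs.

**LEMMA 3.** *For every center and every sequence of $b$ cells outside $B_t$, the restriction of $\mathcal G$ to that sequence has Rademacher average $O(\gamma)$.*

### 5.3 From One Transaction to One Round

For the analysis only, we *disclose* labels before each round $t$, in two steps.

1. Disclose every position whose label lies in $B_t$, together with that label.
2. Disclose the labels of the first $b$ positions that are still undisclosed, or all of them if fewer remain.

Let $C_t$ consist of $Y_{<t}$ and all disclosures made so far. Let $\mathbf v'$ be a fresh sample from the real conditional law of $\mathbf v$ given $C_t$, independent of everything else given $C_t$. The next lemma says that $\mathbf v'$ explains the new answers almost as well as the true labels do.

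**LEMMA 4.** *For every round $t\ge1$,*
$$\mathbb E\ln\frac{p_0(Y_t\mid\mathbf v,Y_{<t})}{p_0(Y_t\mid\mathbf v',Y_{<t})}\le O(\gamma m).$$

### 5.4 From One Round to All Rounds

Define an *ideal experiment* with the same groups, labels and disclosure rule. Its hint is uniform, and it draws $Y_t$ from the density
$$\nu_t(\cdot\mid C_t)=\mathbb E_{\mathbf v'\mid C_t}\ p_0(\cdot\mid\mathbf v',Y_{<t}).$$
For values of $C_t$ that cannot occur in the real experiment, $\nu_t$ is arbitrary. In the ideal experiment, the answers depend on the labels only through the disclosures.

**LEMMA 5.** *In the ideal experiment, the algorithm succeeds with probability at most $e^{-N/7}$.*

**Proof of Theorem 2.** The relative entropy between the real and ideal joint laws of the groups, labels and transcript equals
$$\mathbb E\ln\frac{p(Y\mid\mathbf v)}{p_0(Y\mid\mathbf v)}+\sum_{t=1}^r\mathbb E\ln\frac{p_0(Y_t\mid\mathbf v,Y_{<t})}{\nu_t(Y_t\mid C_t)}.$$
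Lemma 2 bounds the first term. By Jensen's inequality, each summand is at most the expression in Lemma 4. Since $\gamma m\ge1$ and $r\gamma\le\epsilon/T$, the total is at most
$$2r+3000\,m\epsilon/T+O(r\gamma m)=O(m\epsilon/T).$$
By (F3) and Lemma 5, the real success probability $s$ satisfies $sN/7\le O(m\epsilon/T)+\ln2=O(m\epsilon/T)$. The theorem follows because $m=Nw$. □

## 6. SOLVING THE HARD INSTANCES PRIVATELY

Planted databases are easy once a decision can be made without releasing a noisy count. Let $h=\lceil\log_2(100|V|)\rceil=O(k\log(\ell q))$. The following procedure adapts the private greedy method of [10] and the subsampling idea of [8].

**Algorithm 1** SAMPLEANDCOVER

1. Keep each transaction independently with probability $\epsilon/2$.
2. For each cell $v$, in a fixed order, let $c_v$ be the number of remaining transactions that contain $v$. With probability $\min\{1,2^{c_v-2h}\}$, output $v$ and delete those transactions.

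**THEOREM 3.** *For $\epsilon\le1$, Algorithm 1 is $\epsilon$-differentially private on all databases. On a planted database with $w\ge8h/\epsilon$, it succeeds with probability at least $0.9$.*

In the setting of Corollary 1(b), Algorithm 1 needs $w=O(\ell^3)$. Every transform-and-perturb algorithm with at most $2^\ell$ rounds needs $w=\Omega(2^\ell/\sqrt\ell)$ on the same family of instances.

## 7. RELATED WORK

The closest work is [17], from which we take the utility model, local transformations and the question. Its lower bounds concern single items and hold for all private algorithms. Transaction splitting [16] is another local transformation. The miners of [2, 13] use the exponential mechanism, which Definition 2 does not provide beyond the hint. Computation from adaptive noisy sums goes back to the SuLQ framework [3].

Gupta et al. [9] prove a barrier to releasing conjunctions with statistical queries, whose errors may be adversarial. Cheu and Ullman [5] prove sample lower bounds of order $\sqrt{\binom{d}{\le k}}$ for $k$-sparse parities on $d$ bits in the pan-private and robust shuffle models. Asi et al. [1] prove lower bounds for selection from Gaussian aggregates. The bounds of [1, 5] hold for models that include Gaussian noise, whereas Theorem 1 is false for Gaussian noise.

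Other kinds of access give better accuracy. Under approximate privacy, PREM [7] implies a threshold polynomial in $\ell$, $\log n$ and $\log m$ for fixed privacy and accuracy parameters. Leeman and Manurangsi [12] obtain nearly optimal selection by adding Gaussian noise to low-sensitivity queries that need not be sums.

Our proof borrows three ideas. The principle that a function with few possible gradients is governed by few statistics comes from Chatterjee and Dembo [4]. The sampling argument in Lemma 3 adapts the one that Katz and Trevisan [11] used for locally decodable codes. Disclosing a small block of variables is related to correlation rounding [14].

## 8. CONCLUSION

Under the conditions of Theorem 1, no choice of local transformations improves the worst-case threshold of plain geometric noise by more than a factor $O(k\log n)$, for constant $\delta$ and $\eta$. In particular, solving the two NP-hard problems of [17] would not remove the factor $\binom{\ell}{k}$.

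The result has limits. It uses a quasi-polynomial alphabet and about $q^k/100$ transactions. For a given alphabet, it covers only $e^{O(\sqrt{\log n})}$ rounds. It is also a worst-case statement, and is consistent with the gains that smart truncation shows on benchmarks. It remains open whether the bound holds for polynomial alphabets or for unlimited rounds.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

Fix a token $e$ that is not common. For a set $S$ of $k$ columns, let $O_S$ be the set of cells on $S$ that own $e$. The average of $P_v(e)$ over the $q^k$ cells on $S$ is $P(e)$. Hence $|O_S|\le q^kP(e)/\alpha$.

Cells on distinct sets $S,S'$ together fix at least $k+1$ columns. So a uniform transaction contains both a cell of $O_S$ and a cell of $O_{S'}$ with probability at most
$$|O_S||O_{S'}|\,q^{-k-1}\le P(e)\,\frac{\beta q^{k-1}}{\alpha^2}=\frac{P(e)}{T^2}.$$
Let $a_e(z)$ count the owners of $e$ contained in the transaction of $z$. Since $a\le1+\binom a2$ for every integer $a\ge0$,
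$$\mathbb E_{z\sim P}\big[a_e(z)\,\mathbf 1[z\text{ covers }e]\big]\le P(e)+\binom T2\frac{P(e)}{T^2}\le2P(e).$$

Drawing a uniform cell $v$ and then $z\sim P_v$ is the same as drawing $z\sim P$ and then one of its $T$ cells uniformly. The average of $o_t(v)$ is therefore at most $\frac1T\int2P(e)\,d\mu\le2\epsilon/T$. □

### A.2 Proof of Lemma 2

Let $\Delta_i=\sum_j\epsilon_j|\phi_j(z_i)-\psi_j(v_i,z_i)|\in[0,1]$ and $\Delta=\sum_i\Delta_i$. Given the labels and records, the ratio of the real transcript density to the trimmed one is at most $2^re^\Delta$. By (F3), the left side of the lemma is at most $r\ln2+\mathbb E\Delta$.

Fix $Y$ and $v_i$. If $z_i$ were a fresh sample from $P_{v_i}$, the mean of $\Delta_i$ would be $o_t(v_i)$, where $t$ is the last round with $v_i\notin B_t$. It would be zero if there is no such round. In both cases it is at most $200\epsilon/T$.

Now consider the experiment with untrimmed contributions and a uniform hint. Given $\mathbf v$, $Y$ and all other records, (1) shows that $z_i$ has density at most $e^{2\epsilon}\le e^2$ with respect to $P_{v_i}$. By averaging, the same holds given only $\mathbf v$, $Y$ and $z_{<i}$. Apply $e^x\le1+2x$ on $[0,1]$ to one position at a time. This shows that, in this experiment, the mean of $e^\Delta$ is at most $\exp(400e^2m\epsilon/T)$.

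The real joint density is at most $2^r$ times the joint density in this experiment. Hence
$$\mathbb E\Delta\le\ln\mathbb Ee^\Delta\le r\ln2+400e^2m\epsilon/T,$$
and $400e^2<3000$. □

### A.3 Proof of Lemma 3

The logarithm is $e$-Lipschitz on $[1/e,e]$, so by (F2) it suffices to treat $\mathcal F$. Let $\|\cdot\|$ be the average absolute value over the $b$ given cells. We construct an $O(\gamma)$-cover of $\mathcal F$ in this norm of size $\exp(O(\gamma^4m))$. Then (F1) bounds the Rademacher average by
$$O(\gamma)+O\big(\sqrt{\gamma^4m/b}\big)=O(\gamma).$$

**Representation.** Put $\sigma_W(j,s)=\operatorname{sign}(s)\operatorname{sign}(W_j-s)$, with $\operatorname{sign}(0)=1$. Integrating the derivative of $|W_j-s|$ gives
$$F_W(v)=\mathbb E_{z\sim P_v}\exp\int_{K(v,z)}\sigma_W\,d\mu.$$
Write $\sigma^0=\sigma_{W^0}$. On line $j$, the functions $\sigma_W$ and $\sigma^0$ differ only between $W_j$ and $W^0_j$. So they differ on a set of measure at most $2m$.

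**Discarding very rare tokens.** Call a token $e$ *relevant* if $\Pr_{z\sim P_v}[e\in K(v,z)]$, averaged over the $b$ cells, is at least $\gamma/m$. Since $\mu(K(v,z))\le1$, the relevant tokens have measure at most $m/\gamma$.

Let $f=\sigma_W-\sigma^0$ on relevant tokens and $f=0$ elsewhere. Replacing $\sigma_W$ by $\sigma^0+f$ changes $F_W$ in norm by at most $e\cdot2\cdot2m\cdot\gamma/m=O(\gamma)$.

**Truncating the exponential.** Fix one of the cells $v$, and write
$$K(z)=K(v,z),\qquad g(z)=\int_{K(z)}\sigma^0d\mu,\qquad u(z)=\int_{K(z)}f\,d\mu.$$
Then $|g|\le1$ and $|u|\le2$. We replace $e^{g+u}$ by $e^g\sum_{d=0}^Du^d/d!$. The error is $O(\gamma)$, because $\sum_{d>D}2^d/d!\le e^{2e-D}$.

**Sampling tokens.** Let $\pi=\gamma^{-2}$ on common tokens and $\pi=\gamma^6$ on the others. Take independent Poisson processes $\Pi_1,\dots,\Pi_D$ on the relevant tokens, each with intensity $\pi\,d\mu$. Their law does not depend on $W$. Define
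$$\hat u_a(z)=\sum_{e\in\Pi_a\cap K(z)}\frac{f(e)}{\pi(e)},\qquad X_d=\mathbb E_{z\sim P_v}\Big[e^{g(z)}\prod_{a=1}^d\hat u_a(z)\Big],\qquad \hat F_W(v)=\sum_{d=0}^D\frac{X_d}{d!}.$$
The mean of $\hat u_a(z)$ is $u(z)$, so $X_d$ has mean $\mathbb E_z[e^gu^d]$. The covariance of $\hat u_a(z)$ and $\hat u_a(z')$ is
$$\kappa=\int_{K(z)\cap K(z')}\frac{f^2}{\pi}\,d\mu\le4\gamma^2+\frac{4L}{\gamma^6},$$
where $L\le1$ is the measure of the non-common tokens in $K(z)\cap K(z')$. For independent $z,z'\sim P_v$, (3) gives $\mathbb EL\le\alpha$. By independence of the processes, for $1\le d\le D$,
$$\begin{aligned}
\operatorname{Var}X_d&=\mathbb E_{z,z'}\,e^{g(z)+g(z')}\big[(u(z)u(z')+\kappa)^d-(u(z)u(z'))^d\big]\\
&\le e^2\,\mathbb E\big[(4+\kappa)^d-4^d\big]\\
&\le e^2\,\mathbb E\Big[d\,5^{d-1}\cdot4\gamma^2+d\Big(\frac9{\gamma^6}\Big)^{d-1}\frac{4L}{\gamma^6}\Big]\\
&\le2e^2d\,5^d\gamma^2.
\end{aligned}$$
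The third line applies the mean value theorem to the two parts of the bound on $\kappa$ in turn. The last line uses the definition of $\alpha$.

The series $\sum_d\sqrt{d5^d}/d!$ converges. Together with the two earlier approximations, this gives $\mathbb E\|\hat F_W-F_W\|\le A\gamma$ for an absolute constant $A$.

**Counting.** We have $f=-2\sigma^0$ wherever $f\ne0$. So, given the processes, $\hat F_W$ is determined by the set of sampled points at which $f\ne0$. By (2), the expected size of this set is at most
$$D(2m\gamma^6+\gamma^{-2}/\beta)\le3D\gamma^6m.$$
The expected number of all sampled points is at most $Dm/\gamma^3$.

Take a maximal subset of $\mathcal F$ with pairwise distances above $12A\gamma$, and let $M$ be its size. It is a $12A\gamma$-cover. For each member, Markov's inequality shows that with probability at least $1/2$, the error and both counts are at most six times their bounds above. Hence some outcome of the processes satisfies these three conditions for at least $M/2$ members.

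These members have distinct estimates, by the triangle inequality. Therefore
$$M/2\le(1+6Dm/\gamma^3)^{18D\gamma^6m}.$$
By (2), $\ln M=O(D^3\gamma^5m)=O(\gamma^4m)$. □

### A.4 Proof of Lemma 4

Write $f_t(\mathbf v)=\ln p_0(Y_{\le t}\mid\mathbf v)$. Up to a term that does not depend on the labels,
$$f_t(\mathbf v)=\ln\mathbb E_{\tilde z_i\sim P_{v_i}}\exp\Big(-\sum_j\epsilon_j\Big|y_j-\sum_i\psi_j(v_i,\tilde z_i)\Big|\Big), \tag{4}$$
where $j$ ranges over rounds $1,\dots,t$. The difference $f_{t-1}(\mathbf v)-f_{t-1}(\mathbf v')$ is bounded. It has mean zero, because $\mathbf v$ and $\mathbf v'$ have the same law given $C_t$. So it suffices to bound $\mathbb E[f_t(\mathbf v)-f_t(\mathbf v')]$.

**Symmetry.** Condition throughout on $Y_{<t}$ and on the disclosures up to step 1 of round $t$. Renumber the undisclosed positions as $1,\dots,M$, preserving their order. All that the disclosures say about these positions is that their labels lie outside $B_t$. If $M\le b$, then $\mathbf v'=\mathbf v$, so assume $M>b$.

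The prior on labels and records is exchangeable, and the hint and answers do not depend on the order of the records. This gives two properties.

- **(S1)** Given $Z_t$, each of $(v_1,\dots,v_M)$ and $(v'_1,\dots,v'_M)$ is exchangeable. Indeed, both have the same exchangeable law and are independent of $Z_t$.
- **(S2)** Permuting positions $b+1,\dots,M$ in $\mathbf v$ alone, or in $\mathbf v'$ alone, preserves the joint law of $(\mathbf v,\mathbf v',Y_t)$.

The vectors $\mathbf v$ and $\mathbf v'$ agree outside positions $b+1,\dots,M$.

**Changing one label.** Replace $v_i$ by $v'_i$ for $i=b+1,\dots,M$ in turn. At step $i$, let $G_i(v)$ be the value of (4) with label $v$ at position $i$, minus its value with position $i$ omitted. Then
$$f_t(\mathbf v)-f_t(\mathbf v')=\sum_{i=b+1}^M\big(G_i(v_i)-G_i(v'_i)\big).$$
Besides what we have conditioned on, $G_i$ depends only on $Y_t$, $v'_{<i}$ and $v_{>i}$.

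By (4), $e^{G_i}$ is a convex combination of functions $F_W$. In each of them, $W_j$ is $y_j$ minus the trimmed contributions of some $m-1$ records. Choose the center
$$W^0_j=y_j\ \text{ for rounds before }t,\qquad W^0_j=\zeta_j\ \text{ for round }t.$$
In round $t$, the difference $y_j-\zeta_j$ is the contribution of the $m$ real records. Hence (1) gives $\sum_j\epsilon_j|W_j-W_j^0|\le2m$. Thus $G_i\in\mathcal G$ and $|G_i|\le1$. Moreover, the class $\mathcal G$ is determined by $Y_{<t}$ and $Z_t$.

**Averaging over blocks.** Suppose $2b\le i\le M-b+1$. Let
$$I_0=\{1,\dots,b\},\qquad I=\{i-b+1,\dots,i\},\qquad I'=\{i,\dots,i+b-1\}.$$
Write $G(\mathbf v_I)$ for the average of $G$ over the labels in $I$. The function $G_i$ does not involve $\mathbf v_I$ or $\mathbf v'_{I'}$, and $\mathbf v_{I_0}=\mathbf v'_{I_0}$. So (S2) gives
$$\begin{aligned}
\mathbb E[G_i(v_i)-G_i(v'_i)]&=\mathbb E[G_i(\mathbf v_I)-G_i(\mathbf v'_{I'})]\\
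&\le\mathbb E\sup_{G\in\mathcal G}\big[G(\mathbf v_I)-G(\mathbf v_{I_0})\big]+\mathbb E\sup_{G\in\mathcal G}\big[G(\mathbf v'_{I_0})-G(\mathbf v'_{I'})\big].
\end{aligned}$$

Condition on $Z_t$, which fixes $\mathcal G$. In either term, pair the positions of the two disjoint blocks and swap each pair independently with probability $1/2$. By (S1), this does not change the expectation. Each term is therefore at most the sum of two expected Rademacher averages on cells outside $B_t$. By Lemma 3, it is $O(\gamma)$.

At most $2b$ other values of $i$ remain, and each contributes at most $2$. The total is at most $4b+O(\gamma m)=O(\gamma m)$. □

### A.5 Proof of Lemma 5

Consider a player who knows the division of positions into groups. The player can run the ideal experiment with two operations:

- *Opening* a cell reveals which groups have that cell.
- *Uncovering* a group reveals its cell.

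The player opens the targeted cells one at a time as they arise. Step 2 of the disclosures requires uncovering at most $rb\le2r\gamma wN\le N/4$ groups in total. Finally, if the output contains at most $|V|/100$ cells, the player opens those not yet opened. Altogether, at most $|V|/50$ cells are opened.

Call a group *hidden* if it has been neither uncovered nor found in an opened cell. Given the player's history, the cells of the hidden groups are independent and uniform over the unopened cells. So each opening finds each hidden group independently with probability at most $50/(49|V|)$. The number $H$ of hidden groups found by openings therefore satisfies
$$\mathbb E\,2^H\le\Big(1+\frac{50}{49|V|}\Big)^{N|V|/50}\le e^{N/49}.$$
Success requires $H\ge N/4$. This has probability at most $e^{N/49}2^{-N/4}\le e^{-N/7}$. □

### A.6 Proof of Theorem 3

**Privacy.** First omit the sampling step, and fix an output list. Its probability is a product with one factor per cell. An extra transaction raises $c_v$ by one for the cells it contains, up to and including the first listed cell that it contains. The factors of unlisted cells do not increase. At most one factor of a listed cell changes, and it at most doubles.

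So the probability of the list is multiplied by a number in $[0,2]$. With sampling, the multiplier lies in $[1-\epsilon/2,1+\epsilon/2]\subseteq[e^{-\epsilon},e^\epsilon]$.

**Success.** With probability at least $1-|V|2^{-h}\ge0.99$, no cell with $c_v\le h$ is output. In that case each output cell deletes a transaction, so there are at most $m\le|V|/100$ output cells.

Fix a cell $v$, and let $X_v$ count the transactions that contain $v$ but have a different label. A transaction with label $u\ne v$ contains $v$ with probability at most $1/q\le1/w$. The average of this probability over all $u\in V$ is $q^{-k}$. Since $(1+x)^w\le1+2wx$ when $0\le wx\le1$,
$$\mathbb E\,2^{X_v}\le(1+2wq^{-k})^N\le e^{0.02}.$$
Hence $X_v\le h$ for all $v$ with probability at least $0.98$. When both events hold, only planted cells are output.

Call a group *good* if none of its transactions contains another group's cell and at least $2h$ of them are sampled. The first condition fails with probability at most $wNq^{-k}\le0.01$. The second fails with probability at most $e^{-h/2}\le0.01$, by the Chernoff bound. So at least half of the groups are good with probability at least $0.96$.

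When only planted cells are output, the sampled transactions of a good group remain until its cell is reached. That cell is then output with certainty. All three events hold with probability at least $0.93$. □
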